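\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\renewcommand{\vec}[1]{\mathbf{#1}}

\title{Asymptotically Optimal Line Search under R\'enyi Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Lee made the Armijo line search private with the sparse vector technique and stated three privacy curves for it. We give a line search that satisfies \emph{any} prescribed R\'enyi privacy curve $\epsilon(\alpha)$, and we determine the smallest slack in the Armijo condition that the curve permits. For $k$ candidate step sizes and losses in $[0,1]$, this slack is
\[
\int_1^{\log k}\frac{dx}{\inf_{\alpha>1}\{\epsilon(\alpha)+x/(\alpha-1)\}}+O(\log\log k).
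\]
The integral dominates whenever the curve is finite, so the leading constant is exact for all such curves. On the Laplace curve of Chen and Lee, the slack is asymptotically a quarter of theirs. On their Gaussian curve $\alpha\rho$, it is $(1+o(1))\sqrt{(\log k)/\rho}$. This reaches the accuracy of their Gaussian search with one sixth of its stated budget, although that search does not meet its stated budget for large $k$. Every method that treats the Armijo tests as generic low-sensitivity queries, including noisy binary search, needs asymptotically at least twice our slack. Our algorithm evaluates the objective $O(\log^4k)$ times.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that an objective
\[
F(\vec w;D)=\sum_{\vec d\in D}f(\vec w;\vec d),\qquad 0\le f\le\Delta,
\]
is to be minimized over a sensitive dataset $D$. A private first-order method releases a noisy gradient $\vec g$ and moves from $\vec w$ to $\vec w-\eta\vec g$. The Armijo rule \cite{armijo} picks $\eta$ from a grid $\eta_i=\beta^{i-1}\eta_1$, $1\le i\le k$, by examining the queries
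\begin{equation}\label{eq:query}
q_i(D)=F(\vec w;D)-F(\vec w-\eta_i\vec g;D)-\gamma\eta_i\|\vec g\|_2^2 ,
\end{equation}
where $\beta,\gamma\in(0,1)$. It looks for a step that passes the test, $q_i\ge0$, while the next larger step fails it, $q_{i-1}<0$. A private search has to relax the first requirement to $q_i\ge-\Gamma$. We call $\Gamma$ its \emph{slack}.

The algorithm \textsc{NoisyBTLS} of Chen and Lee \cite{chenlee} runs \textsc{AboveThreshold} on these queries. Their Theorems 1--3 assign it a pure privacy guarantee and two R\'enyi differential privacy (RDP) curves, none of which depends on $k$. Two difficulties remain. First, the curve is dictated by the noise distribution, so the search cannot be fitted to the budget that a privacy accountant has available. Second, it is unclear how much slack a given curve forces. Laplace noise gives slack of order $\log k$. Gaussian noise gives order $\sqrt{\log k}$, but its stated curve is incorrect for large $k$ (Proposition~\ref{prop:old}).

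We address both difficulties with a different mechanism for the same queries. For a curve $\epsilon(\cdot)$, put
\begin{equation}\label{eq:H}
h(x)=\inf_{\alpha>1}\Big\{\epsilon(\alpha)+\frac{x}{\alpha-1}\Big\},\qquad H(y)=\int_1^y\frac{dx}{h(x)} .
\end{equation}
The results are the following.
\begin{itemize}
\item We construct a line search that satisfies the curve at all orders and for every $k$. At a fixed failure probability its slack is $\Delta\,(H(\log k)+O(\log\log k))$ (Theorem~\ref{thm:main}). The loss need not be convex or smooth.
\item No mechanism satisfying the curve has slack below $\Delta(H(\log k)-2)$. A mechanism whose guarantee uses only the sensitivity of the queries needs $2\Delta(H(\log k)-1)$ (Theorem~\ref{thm:lower}).
\item For a run of $T$ searches sharing one budget, the optimal slack has leading term $\Delta H(T\log k)$ (Theorem~\ref{thm:run}).
\end{itemize}
The main tool is a selection rule that matches an arbitrary RDP curve with no multiplicative loss (Theorem~\ref{thm:select}). The constant in the remainder is large, so the gains in accuracy are asymptotic in $k$.

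Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:alg} states the algorithms and their guarantees, Section~\ref{sec:compare} compares them with existing searches, and Section~\ref{sec:concl} lists what is left open.

\section{Related Work}
\label{sec:related}

Armijo search for stochastic gradients was analyzed in \cite{vaswani}. An additive slack in the test is the usual way to accommodate noisy function values \cite{berahas}.

\textsc{NoisyBTLS} rests on the sparse vector technique \cite{dworkroth,lyu}. Zhu and Wang \cite{zhuwang} analyzed this technique under RDP. Their bound for Gaussian noise is the curve in \cite[Theorem 3]{chenlee} plus $\log(1+k)/(\alpha-1)$. Lebensold, Precup and Balle \cite{lebensold} gave ex-post bounds for bounded queries. Durfee \cite{durfee} improved the constants for Laplace and related noises when the queries change in a structured way. These works sharpen the accounting for a given noise distribution, whereas we optimize over all mechanisms.

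The closest accuracy results concern the search of a \emph{monotone} sequence under $\rho$-zCDP \cite{bunsteinke}. Huang, Liang and Yi \cite{hly} use Gaussian bisection, with error $O(\sqrt{\log k\,\log\log k/\rho})$, and prove a lower bound $\Omega(\sqrt{(\log k)/\rho})$. Noisy binary search \cite{karp,gretta} removes the extra factor; see Steinke and Steinke \cite[Appendix A.4]{steinke}. The order $\sqrt{\log k}$ is therefore known in that case. Bun, Dwork, Rothblum and Steinke \cite{tcdp} showed that constraining only bounded R\'enyi orders permits doubly logarithmic error for histograms and for selection with a large gap. Under approximate DP, monotone search is possible with iterated-logarithmic dependence on $k$ \cite{bns,cohen}, but such a guarantee does not imply RDP. What is new here is the exact leading term, for arbitrary curves and without monotonicity.

Several ingredients have precedents. Following a heavy path in a weighted tree comes from algorithms for the interior point problem \cite{kaplan}. Stopping at a value in an intermediate band is the idea of \textsc{BetweenThresholds} \cite{bsu}. Our selection rule modifies the exponential mechanism \cite{mt} and exploits sparsity, as in \cite{bns,tcdp}. Building probabilities by a recursion that saturates the privacy constraint is familiar from partition selection \cite{desfontaines,harrison}. The lower bounds are packing arguments \cite{ht,bunsteinke}.

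\section{Preliminaries}
\label{sec:prelim}

Datasets are finite multisets, and $D\sim D'$ means that one is obtained from the other by adding a record. The vectors $\vec w$ and $\vec g$ are public or already released. Logarithms are natural unless a base is shown.

\begin{definition}[RDP \cite{mironov}]
For $\alpha>1$, let $D_\alpha(P\|P')=\frac1{\alpha-1}\log\sum_iP(i)^\alpha P'(i)^{1-\alpha}$. A \emph{curve} is a function $\epsilon:(1,\infty)\to(0,\infty]$ with $0<\inf_\alpha\epsilon(\alpha)<\infty$. A mechanism $\mathcal M$ \emph{satisfies} the curve if $D_\alpha(\mathcal M(D)\|\mathcal M(D'))\le\epsilon(\alpha)$ for all $\alpha>1$ and all $D\sim D'$.
\end{definition}

A constant curve expresses pure DP, and $\epsilon(\alpha)=\alpha\rho$ expresses $\rho$-zCDP. The value $\infty$ leaves an order unconstrained. Given a curve, let $\tau$ be the largest number in $(0,1]$ such that
\begin{equation}\label{eq:tau}
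\epsilon(\alpha)\ge\min\{\tau,\alpha\tau^2/2\}\quad\text{for all }\alpha>1 .
\end{equation}
By \eqref{eq:H}, $h(x)$ is nondecreasing and $h(x)/x$ is nonincreasing. Also $h(1)\ge\tau$, because $\alpha\tau^2/2+1/\alpha\ge\tau$.

\begin{lemma}[Standard facts]\label{lem:facts}
(a) RDP curves add under adaptive composition and are preserved by post-processing \cite{mironov}.
(b) An $\epsilon_0$-DP mechanism satisfies the curve $\min\{\epsilon_0,\alpha\epsilon_0^2/2\}$ \cite{bunsteinke}.
(c) \textsc{AboveThreshold} returns the first $i$ with $q_i+\nu_i\ge V+\lambda$, where $V$ is a public threshold. If the queries have sensitivity $\Delta$, and $\lambda$ and the $\nu_i$ are independent Laplace variables of scales $2\Delta/\epsilon_0$ and $4\Delta/\epsilon_0$, then it is $\epsilon_0$-DP \cite{dworkroth}.
\end{lemma}

Adding a record $\vec d$ changes every query \eqref{eq:query} by an amount in $[f(\vec w;\vec d)-\Delta,\,f(\vec w;\vec d)]$. Hence, for all $D\sim D'$,
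\begin{equation}\label{eq:range}
\text{some interval of length $\Delta$ contains $0$ and all the differences } q_i(D')-q_i(D).
\end{equation}
Our algorithm uses no other property of the queries. Arbitrary queries of sensitivity $\Delta$ satisfy \eqref{eq:range} with $2\Delta$ in place of $\Delta$.

\begin{definition}[Slack]
Set $q_0=-\infty$ and $q_{k+1}=+\infty$; the output $k+1$ means that no step is taken. An index $i\in\{1,\dots,k+1\}$ is \emph{$\Gamma$-valid} if
\[
q_{i-1}<0\quad\text{and}\quad q_i\ge-\Gamma .
\]
A line search has \emph{slack} $\Gamma$ if, for every loss and every input, it returns a $\Gamma$-valid index with probability at least $1-\delta$. We write $\Gamma^*$ for the infimum of the slack over all line searches that satisfy the given curve.
\end{definition}

Validity gives the two facts on which convergence proofs for backtracking rely. The second inequality is sufficient decrease, up to $\Gamma$. The first keeps the step large: if $F$ is $\Lambda$-smooth and $\langle\nabla F(\vec w),\vec g\rangle\ge\gamma'\|\vec g\|^2$ with $\gamma'>\gamma$, then every step up to $2(\gamma'-\gamma)/\Lambda$ passes the test, so a valid $i\le k$ has $\eta_i\ge\min\{\eta_1,2\beta(\gamma'-\gamma)/\Lambda\}$.

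Throughout, $k\ge3$ and $0<\delta\le1/3$. We put $\ell=\log(1/\delta)$ and $L=\log(k/\delta)$, so $1<\ell<L$.

\section{Algorithms}
\label{sec:alg}

We describe the selection rule first and then the line search built on it. The appendices contain the proofs.

\subsection{Sparse Selection for a Prescribed Curve}

Let $\sigma=\tau/16$, and define
\begin{equation}\label{eq:ladder}
x_0=1,\qquad x_{j+1}=x_j+\min\{h(x_j),\sigma x_j\},\qquad n(y)=\min\{j:x_j\ge y\}.
\end{equation}
The reason for this recursion is that the curve lets an outcome of probability $e^{-x}$ have privacy loss about $h(x)$. Given a number $N\ge3$, put
\begin{equation}\label{eq:sG}
s=\lceil\sigma^{-1}\log(18N)\rceil,\qquad \kappa=e^{-\sigma s},\qquad t=s+n(\ell),\qquad G=s+n(L).
\end{equation}
Let $I$ be a set of $k+2$ candidates. A score vector $z\in\{0,1,\dots,G\}^I$ is \emph{admissible} if some score is $0$ and at most $N$ scores are smaller than $G$. Low scores are preferred.

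\begin{algorithm}[ht]
\caption{Sparse selection (\textsc{CurveSelect})}\label{alg:select}
\begin{algorithmic}[1]
\State \textbf{Input}: an admissible score vector $z$.
\State For $0\le j\le G$, let $X(j)=x_{\max\{j-s,0\}}$, $\;A(j)=\max\{e^{-\sigma j}-\kappa,0\}$, $\;B(j)=\kappa e^{1-X(j)}$.
\State $\theta\gets\big(1-\sum_iB(z_i)\big)\big/\sum_iA(z_i)$
\State \textbf{Output}: $i\in I$ with probability $P_z(i)=B(z_i)+\theta A(z_i)$.
\end{algorithmic}
\end{algorithm}

Only scores below $s$ are affected by the normalizer $\theta$. An unlikely candidate thus pays nothing for normalization, and its probability can decay at the full rate allowed by the curve.

\begin{theorem}\label{thm:select}
For every admissible $z$, $P_z$ is a probability distribution and $P_z\{i:z_i\ge t\}\le\delta/3$. If $z,z'$ are admissible and $\|z-z'\|_\infty\le1$, then $D_\alpha(P_z\|P_{z'})\le\epsilon(\alpha)$ for all $\alpha>1$.
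\end{theorem}

\subsection{Tree-Based Line Search}

It remains to turn the Armijo queries into admissible scores of sensitivity one. Divide the queries by $\Delta$, so that $\Delta=1$ in this construction. Set
\[
r=\lceil\log_2(k+1)\rceil,\qquad M=24r,\qquad R=\lceil\log(2/\delta)\rceil,\qquad N=1+2MR(r+1)(8+L),
\]
take $s,t,G$ from \eqref{eq:sG}, and let $\Gamma=G+7t$.

\paragraph{Random bisection trees.}
A node is an integer interval $v=(a,b]$, and the root is $(0,k+1]$. If $b-a\le2M$, then $v$ is a leaf and its \emph{window} is $W_v=v$. Otherwise $W_v=(a',a'+M]$, where $a'=a+\lfloor(b-a-M)/2\rfloor$. In that case a \emph{pivot} $p_v$ is drawn uniformly from $W_v$ with fresh randomness, and the children of $v$ are $(a,p_v]$ and $(p_v,b]$. The tree does not depend on the data.

\paragraph{Weights.}
A real threshold $y$ descends from the root, going left at $v$ if $q_{p_v}\ge y$ and right otherwise. Let $\mu_v$ be the length of the set of $y\in[-\Gamma,0]$ that reach $v$. If $\mathcal L_v$ and $\mathcal R_v$ are the pivots at which the path to $v$ turns left and right, then
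\begin{equation}\label{eq:mu}
\mu_v=\Big(\min\big(\{0\}\cup\{q_p:p\in\mathcal L_v\}\big)-\max\big(\{-\Gamma\}\cup\{q_p:p\in\mathcal R_v\}\big)\Big)_+ .
\end{equation}

\paragraph{Scores.}
Define
\[
m_i=\min\{-q_{i-1},\,q_i+\Gamma\},\qquad m_v^*=\max_{i\in W_v}m_i,\qquad c_p=\min\{-q_p,\,q_p+\Gamma\}.
\]
Thus $m_i$ is the margin by which $i$ is valid, and $c_p$ measures how far $q_p$ lies inside $[-\Gamma,0]$. Write $[y]=\min\{G,\max\{0,\lceil y\rceil\}\}$. Given trees $\mathcal T_1,\dots,\mathcal T_R$, the candidates $1,\dots,k+1,\bot$ receive the scores
\begin{align}
z_i&=\Big[\min_{v:\,i\in W_v}\max\{\Gamma-6t-\mu_v,\ t-m_i\}\Big],\label{eq:zi}\\
z_\bot&=\Big[\max_{j\le R}\ \min_{v\text{ internal in }\mathcal T_j}\max\{\Gamma-6t-\mu_v,\ 3t-c_{p_v},\ m_v^*-t\}\Big].\label{eq:zbot}
\end{align}
In \eqref{eq:zi}, $v$ ranges over the nodes of all the trees. An empty minimum is $+\infty$. An index scores well if it is safely valid and lies in the window of a heavy node. The extra candidate $\bot$ ensures that some score is zero even when the pivots are unlucky.

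\begin{algorithm}[ht]
\caption{Tree-based line search (\textsc{TreeLS})}\label{alg:tree}
\begin{algorithmic}[1]
\State \textbf{Input}: queries $q_1,\dots,q_k$, bound $\Delta$, curve $\epsilon(\cdot)$, failure probability $\delta$.
\State Draw $R$ independent random bisection trees.
\State Compute the scores \eqref{eq:zi} and \eqref{eq:zbot} from the queries $q_i/\Delta$.
\State $i\gets\textsc{CurveSelect}(z)$
\State \textbf{Output}: $i$ if $i\ne\bot$, and $k+1$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main theorem]\label{thm:main}
Let $\epsilon(\cdot)$ be any curve, and let the queries obey \eqref{eq:range}. Then Algorithm~\ref{alg:tree} satisfies the curve and has slack at most
\begin{equation}\label{eq:upper}
\Delta\Big(H(L)+7H(\ell)+\frac{C\log L}{\tau}\Big),
\end{equation}
where $C$ is an absolute constant. It can be implemented with $O(L^4)$ evaluations of the objective.
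\end{theorem}

The first term of \eqref{eq:upper} cannot be improved, and the second is needed up to its coefficient.

\begin{theorem}\label{thm:lower}
For every curve,
\[
\Gamma^*\ge\Delta\big(H(L)+H(\ell)-2\big).
\]
Moreover, suppose that a search takes the vector $q\in\mathbb R^k$ as its input and satisfies the curve for all pairs of inputs with $\|q-q'\|_\infty\le\Delta$. Then its slack is at least $2\Delta(H(\log k)-1)$, even if inputs are restricted to monotone vectors.
\end{theorem}

Since $H'\le1/\tau$, both $H(L)-H(\log k)$ and $H(\ell)$ are at most $\ell/\tau$. For fixed $\delta$, the two theorems therefore give
\begin{equation}\label{eq:formula}
\Gamma^*/\Delta=H(\log k)+O\big(\tau^{-1}\log\log k\big),
\end{equation}
uniformly over curves. If the curve is finite at all orders, then $\limsup_{x\to\infty}h(x)/x\le1/(\alpha-1)$ for every $\alpha$. Hence $H(y)/\log y\to\infty$, and $\Gamma^*\sim\Delta H(\log k)$.

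\subsection{Privacy Budget over a Training Run}

An optimizer performs $T$ searches, each of which may depend on the earlier answers. Let $\Gamma_T^*$ be the infimum of those $\Gamma$ for which some mechanism makes all $T$ answers $\Gamma$-valid with probability at least $1-\delta$, while the whole transcript satisfies the curve $\epsilon(\cdot)$. Let $\tau_T$ be the parameter \eqref{eq:tau} of the curve $\epsilon(\cdot)/T$.

\begin{theorem}\label{thm:run}
For every curve and every $T\ge1$,
\[
H(T\log k)-1\ \le\ \frac{\Gamma_T^*}{\Delta}\ \le\ H\Big(T\log\frac{kT}{\delta}\Big)+7H\Big(T\log\frac T\delta\Big)+\frac{C}{\tau_T}\log\log\frac{kT}{\delta}.
\]
The upper bound is attained by running \textsc{TreeLS} with the curve $\epsilon(\cdot)/T$ at each iteration.
\end{theorem}

For a fixed finite curve and fixed $T$ and $\delta$, it follows that $\Gamma_T^*\sim\Delta H(T\log k)$. So no joint treatment of the searches improves the leading term of an equal split. If each gradient is released under $\rho_{\mathrm{grad}}$-zCDP, Lemma~\ref{lem:facts}(a) shows that the full optimizer satisfies the curve $\epsilon(\alpha)+T\alpha\rho_{\mathrm{grad}}$.

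\subsection{Controlling the Skipped Steps}

\textsc{AboveThreshold} offers one more guarantee: none of the larger steps passes the test by a wide margin. For convex $F$ this follows from validity, because $q_i/\eta_i$ is nondecreasing in $i$. For general losses it can be retained, with a margin of the same logarithmic order, at the cost of any fixed fraction of the budget.

\begin{proposition}\label{prop:first}
For each $\xi\in(0,1)$ there is a search that satisfies the curve and has the following property. With probability at least $1-2\delta$, its output $i$ is valid with slack $(1-\xi)^{-1}$ times \eqref{eq:upper}, and $q_j<16\Delta\log(2k/\delta)/(\xi\tau)$ for all $j<i$.
\end{proposition}

\section{Comparison with Existing Searches}
\label{sec:compare}

The Laplace version of \textsc{NoisyBTLS} uses threshold and query noises of scales $\Delta/\epsilon_1$ and $\Delta/\epsilon_2$. The Gaussian version uses variances $\Delta^2\sigma_1^2$ and $\Delta^2\sigma_2^2$. Chen and Lee take $\epsilon_1=\epsilon/2$, $\epsilon_2=\epsilon/4$, $\sigma_1^2=3/(2\rho)$ and $\sigma_2^2=3/\rho$. To make the comparison of accuracy fair, we let their algorithm use any public threshold.

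\begin{proposition}\label{prop:old}
Fix the noise parameters and let $k\to\infty$.
(a) Whatever the threshold, \textsc{NoisyBTLS} has slack at least $(1-o(1))\Delta(\log k)/\epsilon_2$ with Laplace noise, and at least $(1-o(1))\Delta\sigma_2\sqrt{2\log k}$ with Gaussian noise.
(b) For every $\alpha>1$, the worst-case R\'enyi divergence of the Gaussian version tends to infinity.
\end{proposition}

Part (b) shows that \cite[Theorem 3]{chenlee} needs a dependence on $k$, such as the one in \cite{zhuwang}. The proof in \cite{chenlee} bounds the contribution of one output to the R\'enyi sum and omits the sum over outputs. We do not use that proof.

The curve of \cite[Theorem 2]{chenlee} is $\varphi_\alpha(\epsilon_1)+\varphi_\alpha(2\epsilon_2)$, where
\[
\varphi_\alpha(u)=\frac1{\alpha-1}\log\Big(\frac{\alpha}{2\alpha-1}e^{(\alpha-1)u}+\frac{\alpha-1}{2\alpha-1}e^{-\alpha u}\Big).
\]
Since $u-\frac{\log2}{\alpha-1}\le\varphi_\alpha(u)\le u$, this curve has $h(x)=\epsilon_1+2\epsilon_2$ for $x\ge\log4$. The curve $\alpha\rho$ has $h(x)=\rho+2\sqrt{\rho x}$, and so
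\[
H(y)=\frac{\sqrt y-1}{\sqrt\rho}-\frac12\log\frac{\sqrt\rho+2\sqrt y}{\sqrt\rho+2}.
\]
Substituting into \eqref{eq:formula} gives Table~\ref{tab:compare}.

\begin{table}[ht]
\centering
\caption{Leading term of the slack, divided by $\Delta$, on the three curves of \cite{chenlee}. The middle columns are the lower bounds of Proposition~\ref{prop:old}(a) and of the second part of Theorem~\ref{thm:lower}.}
\label{tab:compare}
\begin{tabular}{llll}
\toprule
Curve & \textsc{NoisyBTLS} & Any generic search & \textsc{TreeLS} (optimal)\\
\midrule
$\epsilon$ & $4(\log k)/\epsilon$ & $2(\log k)/\epsilon$ & $(\log k)/\epsilon$\\
$\varphi_\alpha(\epsilon_1)+\varphi_\alpha(2\epsilon_2)$ & $(\log k)/\epsilon_2$ & $2(\log k)/(\epsilon_1+2\epsilon_2)$ & $(\log k)/(\epsilon_1+2\epsilon_2)$\\
$\alpha\rho$ & $\sqrt{6(\log k)/\rho}$ (curve not met) & $2\sqrt{(\log k)/\rho}$ & $\sqrt{(\log k)/\rho}$\\
\bottomrule
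\end{tabular}
\end{table}

The generic column covers every bisection or noisy binary search that perturbs individual tests and is accounted for by composition. Under zCDP, such a search needs asymptotically at least four times our budget to reach the same slack.

For the two bounded curves, the leading term can also be approached by retuning \textsc{NoisyBTLS} with a small $\epsilon_1$ and using a structure-aware analysis in the style of \cite{lyu,durfee}. That route leaves a remainder of order $\sqrt{\log k}$, where ours is $O(\log\log k)$.

Steeper curves change the order of growth. For $\epsilon(\alpha)=\rho\alpha^p$ with $p>0$, we have $h(x)\sim\frac{p+1}{p}(p\rho x^p)^{1/(p+1)}$, so $\Gamma^*\sim\Delta\,(p^p(\log k)/\rho)^{1/(p+1)}$. If only one order $\alpha$ is constrained, with budget $\epsilon\le1$, then \eqref{eq:formula} gives $\Gamma^*=\Delta(\alpha-1+O(1/\epsilon))\log\log k$ as $k\to\infty$.

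\section{Conclusions}
\label{sec:concl}

For every finite RDP curve, the best slack of a private Armijo search is asymptotic to $\Delta H(\log k)$, and one algorithm attains it with polylogarithmically many objective evaluations. We have not determined the best coefficient of $H(\ell)$, which lies between $1$ and $7$, or the exact constant when only bounded orders are constrained. The bounds are worst-case over bounded, possibly non-convex losses. We report no experiments and claim no improvement on short grids.

\appendix

\section{Proof of Theorem~\ref{thm:select}}

\begin{proof}
We have $\kappa\le1/(18N)$ and $s<t\le G$. For every $j$,
\begin{equation}\label{eq:B}
B(j)\le\kappa\qquad\text{and}\qquad B(j)\le\frac{e^{-X(j)}}{6N}.
\end{equation}
Also $B(j)=\kappa$ for $j\le s$, and $A(j)=0$ for $j\ge s$.

\emph{Normalization and accuracy.}
Put $S_A=\sum_iA(z_i)$ and $S_B=\sum_iB(z_i)$. Since $X(G)\ge L$ and $k+2\le3k$, the candidates of score $G$ contribute at most $3\delta/(6N)\le\delta/6$ to $S_B$. The others contribute at most $N\kappa$. Thus $S_B\le1/9$. A candidate of score $0$ gives $S_B\ge\kappa$ and $S_A\ge1-\kappa$. Hence $0<\theta\le1$, and $P_z$ is a distribution with full support.

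If $z_i\ge t$, then $A(z_i)=0$ and $X(z_i)\ge\ell$. By \eqref{eq:B}, the candidates with $t\le z_i<G$ have total probability at most $\delta/6$. Adding those of score $G$ gives $\delta/3$.

\emph{Stability of $\theta$.}
Primes denote quantities computed from $z'$. Every bound in this step also holds with $z$ and $z'$ exchanged. From $A(j)+\kappa=e^{-\sigma\min\{j,s\}}$ we get
\begin{equation}\label{eq:A}
A(z_i')\le e^\sigma A(z_i)+(e^\sigma-1)\kappa .
\end{equation}
Sum this over the at most $N$ indices with $A(z_i')>0$. Since $N\kappa\le S_A$, we obtain $S_A'\le(2e^\sigma-1)S_A\le e^{2\sigma}S_A$.

At most $2N$ indices have $z_i\ne z_i'$, because one of the two scores is then below $G$. For such an index let $x=X(\min\{z_i,z_i'\})$. By \eqref{eq:ladder} and \eqref{eq:B},
\[
|B(z_i)-B(z_i')|\le\frac{\sigma xe^{-x}}{6N}\le\frac{\sigma}{6N}.
\]
So $|S_B-S_B'|\le\sigma/3$, which gives $1-S_B'\le e^\sigma(1-S_B)$. Together with $S_A\le e^{2\sigma}S_A'$, this yields $\theta'\le e^{3\sigma}\theta$.

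\emph{The privacy loss.}
Let $U_i=\log(P_z(i)/P_{z'}(i))$. If $\max\{z_i,z_i'\}\le s$, then \eqref{eq:A} and $\theta'\le1$ give
\[
P_{z'}(i)=\kappa+\theta'A(z_i')\le e^\sigma\kappa+e^{4\sigma}\theta A(z_i)\le e^{4\sigma}P_z(i).
\]
By symmetry, $|U_i|\le4\sigma$. For any other index both scores are at least $s$, so $U_i=X(z_i')-X(z_i)$. Let $E$ be the set of these other indices with $z_i\ne z_i'$, and write $X_i=X(z_i)$. The increments in \eqref{eq:ladder} are nondecreasing. Therefore $|E|\le2N$, $|U_i|\le4\sigma$ for $i\notin E$, and
\begin{equation}\label{eq:tail}
|U_i|\le\min\{h(X_i),\sigma X_i\},\qquad P_z(i)\le\frac{e^{-X_i}}{6N}\qquad(i\in E).
\end{equation}
Expectations below are under $P_z$, so that $D_\alpha(P_z\|P_{z'})=\frac1{\alpha-1}\log\mathbb Ee^{(\alpha-1)U}$.

\emph{Orders with $\alpha-1\le2/\tau$.}
By \eqref{eq:tail}, $\mathbb Ee^{|U|/(8\sigma)}\le e^{1/2}+1/3<2$. For $|a|\le1/(8\sigma)=2/\tau$, comparing power series shows that
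\[
e^{aU}-1-aU\le(8\sigma a)^2\big(e^{|U|/(8\sigma)}-1\big).
\]
Hence $\mathbb Ee^{aU}\le1+a\,\mathbb EU+a^2\tau^2/4$. Taking $a=-1$ and using $\mathbb Ee^{-U}=1$ gives $\mathbb EU\le\tau^2/4$. Taking $a=\alpha-1$ then gives $D_\alpha(P_z\|P_{z'})\le\alpha\tau^2/4$. Since $\alpha\le3/\tau$, this is at most $\min\{\tau,\alpha\tau^2/2\}\le\epsilon(\alpha)$.

\emph{Orders with $a=\alpha-1>2/\tau$.}
We may assume $\epsilon(\alpha)<\infty$. By \eqref{eq:tau}, $\epsilon(\alpha)\ge\tau$. Thus $a\epsilon(\alpha)\ge2$ and $4\sigma\le\epsilon(\alpha)/4$. For $i\in E$, the definition of $h$ gives $aU_i\le a\epsilon(\alpha)+X_i$. By \eqref{eq:tail},
\[
\mathbb Ee^{aU}\le e^{a\epsilon(\alpha)/4}+\tfrac13e^{a\epsilon(\alpha)}\le\big(e^{-3/2}+\tfrac13\big)e^{a\epsilon(\alpha)}\le e^{a\epsilon(\alpha)}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

We take $\Delta=1$ and begin with two lemmas.

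\begin{lemma}\label{lem:steps}
For $y\ge1$, we have $n(y)\le y/\sigma$ and $n(y)\le1+H(y)+(2/\sigma)\log y$.
\end{lemma}

\begin{proof}
Since $h(1)\ge\tau\ge\sigma$, each increment in \eqref{eq:ladder} is at least $\sigma$. So $n(y)\le\lceil(y-1)/\sigma\rceil\le y/\sigma$.

For the second bound, we check that each step $x\to x'$ raises $H(x)+(2/\sigma)\log x$ by at least $1$. If $x'=(1+\sigma)x$, this follows from $\log(1+\sigma)\ge\sigma/2$. If $x'=x+h(x)$, then
\[
H(x')-H(x)\ge\frac{h(x)}{h(x')}\ge\frac{x}{x'}\ge1-\log\frac{x'}x .
\]
The case $y=1$ is trivial. For $y>1$, sum over the first $n(y)-1$ steps, which end at a point below $y$.
\end{proof}

\begin{lemma}\label{lem:window}
For an internal node $v$, at most one $p\in W_v$ has $c_p>m_v^*$.
\end{lemma}

\begin{proof}
Let $p<p'$ lie in $W_v$, and put $c=\min\{c_p,c_{p'}\}$. Let $i$ be the first index in $(p,p']$ with $q_i\ge c-\Gamma$; the index $p'$ qualifies. Either $i-1=p$, or $q_{i-1}<c-\Gamma\le q_p$. In both cases $q_{i-1}\le q_p\le-c$. Hence $m_v^*\ge m_i\ge c$.
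\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Shape of the trees.}
Each child of an internal node $v$ has size at most $(|v|+M)/2<|v|$. So both children are nonempty, and $|v|-M$ at least halves at each level. An internal node at depth $j$ therefore has $M<|v|-M\le(k+1)2^{-j}$, which forces $j<r$. A threshold reaches at most one node of each depth. Hence, in one tree, the weights at any one depth sum to at most $\Gamma$.

\emph{Sensitivity.}
Fix the trees and $D\sim D'$. The minimum and the maximum in \eqref{eq:mu} each change by an amount in the interval given by \eqref{eq:range}. That interval has length $1$, so $\mu_v$ changes by at most $1$. The same bound holds for $m_i$, $m_v^*$ and $c_p$. Minima, maxima and the map $[\,\cdot\,]$ preserve it. Thus $\|z(D)-z(D')\|_\infty\le1$.

\emph{Few scores are below $G$.}
Suppose $i\ne\bot$ and $z_i<G$. Then $i\in W_v$ for a node with $\Gamma-6t-\mu_v<G$, that is, $\mu_v>t$. By Lemma~\ref{lem:steps} and $t\ge s\ge1/\sigma$,
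\[
\Gamma/t=7+G/t\le8+n(L)/s\le8+L.
\]
So the $R$ trees contain at most $R(r+1)(8+L)$ nodes with $\mu_v>t$. Each window has at most $2M$ indices. Counting $\bot$, at most $N$ scores are below $G$.

\emph{Some score is zero.}
Let $J=[3t-\Gamma,-3t]$. In each tree, follow the thresholds of $J$ from the root for as long as the current node is internal and $q_{p_v}\notin J$. At such a node they all move to the same child. The walk thus ends at a node $v=(a,b]$ with $\mu_v\ge\Gamma-6t$.

If $m_v^*\ge t$, then some $i\in W_v$ has $z_i=0$. This always happens when $v$ is a leaf. Indeed, every threshold $y$ that reaches $(a,b]$ has $q_a<y\le q_b$, by induction from the root. Taking $y\in J$, we find $i\in(a,b]$ with $q_{i-1}<y\le q_i$, and then $m_i\ge3t$.

The remaining case is that, in every tree, the walk ends at an internal node with $m_v^*<t$. There $q_{p_v}\in J$, so $c_{p_v}\ge3t$. All three entries in \eqref{eq:zbot} are then nonpositive, and $z_\bot=0$.

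\emph{Privacy.}
We have shown that the scores are admissible and have sensitivity one for every choice of trees. By Theorem~\ref{thm:select}, the curve holds conditionally on the trees. The trees are independent of the data, so it holds for the pair consisting of the trees and the selected candidate. The output is a function of that pair.

\emph{Accuracy.}
Fix the dataset. If $z_\bot<t$, then every tree contains an internal node with
\[
\mu_v>\Gamma-7t=G\ge\Gamma/8\qquad\text{and}\qquad c_{p_v}>2t>m_v^* .
\]
In one tree, condition on all pivots at depths less than $j$. This fixes the nodes at depth $j$, with their windows and weights. At most $8$ of them have $\mu_v>\Gamma/8$. By Lemma~\ref{lem:window}, each internal one draws a pivot with $c_{p_v}>m_v^*$ with probability at most $1/M$. A tree therefore contains such a node with probability at most $8r/M=1/3$. By independence, $\Pr[z_\bot<t]\le3^{-R}\le\delta/2$.

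By Theorem~\ref{thm:select}, the selected candidate has score below $t$ except with probability $\delta/3$. So with probability at least $1-\delta$ it is an index $i\ne\bot$ with $z_i<t$. By \eqref{eq:zi} this implies $m_i>0$, and $i$ is $\Gamma$-valid. Lemma~\ref{lem:steps} gives
\[
\Gamma=8s+n(L)+7n(\ell)\le H(L)+7H(\ell)+16+\frac{8\log(18N)+16\log L}{\sigma}.
\]
Since $N=O(L^4)$, $L\ge\log9$ and $\sigma=\tau/16$, this is \eqref{eq:upper}.

\emph{Number of evaluations.}
A node with $\mu_v\le t$ contributes a value of at least $G$ to the minima in \eqref{eq:zi} and \eqref{eq:zbot}, so omitting it changes no score. Weights do not increase down a tree, so the other nodes can be generated from the root. Each needs the queries on its window and at one preceding index. The total is $O(N)=O(L^4)$.
\end{proof}

\section{Proof of Theorems~\ref{thm:lower} and~\ref{thm:run}}
\label{app:lower}

\begin{lemma}\label{lem:chain}
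Let $P_0,\dots,P_u$ satisfy $D_\alpha(P_j\|P_{j+1})\le\epsilon(\alpha)$ for all $j$ and $\alpha$. If an event $E$ has $P_0(E)\ge1/2$ and $P_u(E)\le e^{-y}$, where $y\ge1$, then $u\ge H(y)$.
\end{lemma}

\begin{proof}
By data processing, $P_j(E)^\alpha P_{j+1}(E)^{1-\alpha}\le e^{(\alpha-1)\epsilon(\alpha)}$. In particular, all $P_j(E)$ are positive. Let $y_j=\max\{1,-\log P_j(E)\}$. Taking logarithms and minimizing over $\alpha$ gives $y_{j+1}\le y_j+h(y_j)$. As $h$ is nondecreasing, $H(y_{j+1})\le H(y_j)+1$. Finally, $y_0=1$ and $y_u\ge y$.
\end{proof}

We use the following loss. Fix $\vec w$ and $\vec g\ne0$. A record is a vector $\vec d=(d_0,\dots,d_k)\in[0,\Delta]^{k+1}$, and we set $f(\vec w;\vec d)=d_0$ and $f(\vec w-\eta_j\vec g;\vec d)=d_j$. Smooth bumps with disjoint supports extend $f$ to all parameters, with values in $[0,\Delta]$. A record adds $d_0-d_j$ to $q_j$. It can thus contribute any vector in $[0,\Delta]^k$ or in $[-\Delta,0]^k$, and every $q\in\mathbb R^k$ is the query vector of some dataset.

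\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let a search satisfying the curve have slack $\Gamma$, and put $u=\lfloor\Gamma/\Delta\rfloor+1$. Choose $D_0$ with all queries equal to $-u\Delta$. Its only valid output is $k+1$, so some $i\le k$ is returned with probability at most $\delta/k=e^{-L}$. Add $u$ copies of a record that contributes $\Delta$ to $q_j$ for $j\ge i$ and $0$ for $j<i$. On the new dataset the only valid output is $i$.

Remove the copies one at a time, and let $\pi_j$ be the probability of output $i$ after $j$ removals. Then $\pi_0\ge1-\delta$ and $\pi_u\le e^{-L}$. Let $j\ge1$ be the first index with $\pi_j\le1/2$. Lemma~\ref{lem:chain}, applied from $j-1$ to $u$, gives $u-j+1\ge H(L)$. Applied to the complementary event from $j$ back to $0$, it gives $j\ge H(\ell)$. Hence $\Gamma/\Delta\ge u-1\ge H(L)+H(\ell)-2$.

For the second statement, put $u=\lfloor\Gamma/(2\Delta)\rfloor+1$ and start from the constant vector $-u\Delta$. Some $i\le k$ is returned on it with probability at most $1/k$. In each of $u$ steps, lower the entries before $i$ by $\Delta$ and raise the others by $\Delta$. All these vectors are monotone. The last one has entries $-2u\Delta$ and $0$, and $i$ is its only valid output. Lemma~\ref{lem:chain}, applied backwards along this chain, gives $u\ge H(\log k)$.
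\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:run}]
For the curve $\epsilon(\cdot)/T$, the functions in \eqref{eq:H} are $h(Tx)/T$ and $H(Ty)-H(T)$. Apply Theorem~\ref{thm:main} to this curve with failure probability $\delta/T$. Lemma~\ref{lem:facts}(a) and a union bound give the upper bound.

For the lower bound, fix $T$ searches with disjoint sets of evaluation points. Let a record specify the loss at all of these points, as above. Put $u=\lfloor\Gamma/\Delta\rfloor+1$, and choose $D_0$ with all $Tk$ queries equal to $-u\Delta$. Some answer sequence $(i_1,\dots,i_T)\in\{1,\dots,k\}^T$ has probability at most $k^{-T}$ on $D_0$. Add $u$ copies of a record that, in each search $a$, contributes $\Delta$ to the queries of index at least $i_a$ and $0$ to the others. The sequence is now the only valid one. Lemma~\ref{lem:chain} gives $u\ge H(T\log k)$.
\end{proof}

\section{Proof of Propositions~\ref{prop:first} and~\ref{prop:old}}

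\begin{proof}[Proof of Proposition~\ref{prop:first}]
Run \textsc{AboveThreshold} with $\epsilon_0=\xi\tau$ and threshold $V=8\Delta\log(2k/\delta)/(\xi\tau)$. Let $b$ be its output, with $b=k+1$ if it never stops. By Lemma~\ref{lem:facts} and \eqref{eq:tau}, this step satisfies the curve $\xi\epsilon(\cdot)$. With probability at least $1-\delta$, all $k+1$ noise variables are at most $V/2$ in absolute value. In that case $q_b\ge0$, and $q_j<2V$ for $j<b$.

Replace $q_j$ by $0$ for $b\le j\le k$, which preserves \eqref{eq:range}. Run \textsc{TreeLS} on the modified queries with the curve $(1-\xi)\epsilon(\cdot)$. For this curve, $h$ and $\tau$ are at least $1-\xi$ times their original values, which gives the stated slack. An index that is valid for the modified queries is at most $b$. Since $q_b\ge0$, it is valid for the original queries too.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:old}]
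We use the loss of Appendix~\ref{app:lower}. Let $b_k=\Delta(\log k)/\epsilon_2$ in the Laplace case and $b_k=\Delta\sigma_2\sqrt{2\log k}$ in the Gaussian case. In both cases $\max_{i\le k}\nu_i/b_k\to1$ in probability.

(a) Let $V$ be the threshold and $\Gamma$ the slack. If all queries are $0$, only the output $1$ is valid. So $\Pr[\nu_1-\lambda\ge V]\ge2/3$, and symmetry of the noise gives $V<0$. If all queries equal $-\Gamma-\Delta$, only $k+1$ is valid. So $\Pr[\max_i\nu_i-\lambda<\Gamma+\Delta]\ge2/3$, which forces $\Gamma\ge(1-o(1))b_k$.

(b) The threshold is $0$. Split the indices into two consecutive blocks of sizes $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$. On $D'$, let every query equal $-b_k$. Obtain $D$ by adding one record that raises the second block by $\Delta$. For Gaussian noise, the maximum of the $\nu_i$ over either block, minus $b_k$, tends to $0$ in probability. The two block maxima of the noisy queries therefore tend to $(0,\Delta)$ on $D$ and to $(0,0)$ on $D'$.

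Let $\pi$ and $\pi'$ be the probabilities of stopping in the second block on $D$ and on $D'$. Then $\pi\to\Pr[0<\lambda\le\Delta]>0$ and $\pi'\to0$. By data processing, the divergence is at least $\frac1{\alpha-1}\log\big(\pi^\alpha(\pi')^{1-\alpha}\big)$, which tends to infinity.
\end{proof}

\end{document}
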